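# Exponential Gaps between Constrained Convolutions and Their Monotone Hulls

Claude

*Autonomous unpublished manuscript*

**Abstract**

The capital charge of an insurance group can be modelled as the infimal convolution of the constrained risk measures of its $m$ business units. Filipović and Kupper replace it by its monotone hull, which is 1-Lipschitz on $L^\infty$. We ask what remains of this estimate without the hull, when each unit may hold any bounded function of its own subset of finitely many independent risk factors. The optimal Lipschitz constant of the convolution on its domain lies between $(2^{m-1}-1)/(m-1)$ and $2^{m-1}-1$. The lower bound uses expected shortfall at a very small level. For expected shortfall at a given level $\alpha\le 1/4$, and $m\ge1/\alpha$, the optimal constant is $\sqrt{m/\alpha}$ up to a factor of 8. Up to an additive 1, the same bounds hold for the largest amount of capital that the hull releases on positions bounded by 1. As a by-product, the best constant in the periodic decomposition of continuous functions is $2^m$ up to a polynomial factor, which answers a question of Farkas and Révész.

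**Key words:** constrained risk measures, expected shortfall, graph covers, infimal convolution, monotone hull, periodic decomposition.

## 1 Introduction

Regulatory capital is commonly computed with a *convex risk measure*, that is, a convex function $\rho:L^\infty\to\mathbb R$ which is

- *monotone*: $X\ge Y$ implies $\rho(X)\le\rho(Y)$, and
- *cash-invariant*: adding a constant $c$ to a position lowers $\rho$ by $c$.

Consider an insurance group with $m$ business units. Unit $i$ uses the risk measure $\rho_i$ and may only hold positions in a set $M_i$. The charge for the total position $X$ is the constrained convolution

$$f(X)=\inf\Big\{\sum_i\rho_i(X_i)\ \Big|\ X_i\in M_i,\ \sum_iX_i=X\Big\}.\tag{1}$$

Filipović and Kupper [7] point out that $f$ need not be monotone. They argue that a regulator can accept its monotone hull

$$f_{\mathcal P}(X)=\inf_{Y\le X}f(Y)\tag{2}$$

in its place. When finite, the hull is a convex risk measure and hence 1-Lipschitz [7, Corollary 3.7]. We study how far this estimate extends to $f$, and thus how much capital is at stake in passing from (1) to (2).

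We take $M_i$ to be the bounded functions of some of finitely many independent risk factors. For two units, the hull changes nothing on the domain of $f$. For three units, the optimal Lipschitz constant is 3. Our main result is that, for $m$ units, it is $2^{m-1}-1$ up to a factor of at most $m-1$. For expected shortfall at a fixed level $\alpha\le1/4$ and $m\ge 1/\alpha$, we determine it up to an absolute factor.

Constrained group diversification is developed in [8]. Later work on hulls treats duality [3], stability [10] and explicit representations [4]. We know of no earlier estimate of $f-f_{\mathcal P}$ in terms of the number of units. The reason for a gap is classical. Consistent marginals need not have a joint probability law [16], although they have a signed one [1, 11].

The closest quantitative work concerns sums of $m$ continuous periodic functions. Laczkovich and Révész [13] showed that the summands can be chosen with norms at most $2^{m-2}$ times that of the sum. Our upper bound adapts the doubling argument behind such estimates, see [6, Remark 3.5]. Farkas and Révész [6, Problem 3.6] ask whether $2^{m-2}$ is sharp, and whether it can even be replaced by 1. We answer both questions in the negative and show that the base 2 is correct. An exponential obstruction of a similar flavour is known for coefficients modulo 2 and the Hamming norm [17]. Our construction is inspired by the locally acyclic finite covers of [12, 14]. We need only an averaged substitute, which we derive from iterated mod 2 covers, a device used for other purposes in [2].

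The paper is organized as follows. Section 2 fixes the model, and Section 3 gives the tools for bounding $f$ from above and below. The main results are stated in Section 4. Section 5 contains explicit examples, and Section 6 returns to regulation. The longer proofs are in the appendix.

## 2 Ingredients

We work on $L^\infty$ with its norm $\|\cdot\|$ and the cone $\mathcal P=L^\infty_+$, and write $[m]=\{1,\dots,m\}$. A *group* of $m\ge2$ units consists of the following data.

- Finitely many independent random variables $\xi_j$, the *risk factors*, which generate the σ-field of $(\Omega,\mathcal F,\mathbb P)$.

- Sets $S_1,\dots,S_m$ of factors. We let $M_i$ be the space of bounded measurable functions of the factors in $S_i$, and put $M=M_1+\dots+M_m$.

  *Facts:* The conditional expectation $E_i$ onto $M_i$ integrates out the factors outside $S_i$. Hence the $E_i$ commute, each $E_j$ maps $M_i$ into itself, and $M_i\cap M_j$ consists of the functions of the factors in $S_i\cap S_j$. The operators
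  $$D_i=E_i\prod_{j<i}(I-E_j)\tag{3}$$
  are mutually orthogonal projections in $L^2$, with sum $I-\prod_j(I-E_j)$. Therefore
  $$X=\sum_iD_iX,\qquad D_iX\in M_i,\qquad\text{for all }X\in M.\tag{4}$$

- Convex risk measures $\rho_1,\dots,\rho_m$ with $\rho_i(0)=0$ and $\rho_i(X)\ge-\mathbb E[X]$.

  *Example:* Expected shortfall at level $\alpha\in(0,1]$ is
  $$\mathrm{ES}_\alpha(X)=\sup\{-\mathbb E[ZX]\mid 0\le Z\le1/\alpha,\ \mathbb E[Z]=1\}.\tag{5}$$
  If every unit uses it, we speak of an $\mathrm{ES}_\alpha$*-group*.

The function $f$ in (1) is real-valued on $M$ and equals $+\infty$ elsewhere. It is cash-invariant, and $f(0)=0$. Moreover,

$$-\mathbb E[X]\le f_{\mathcal P}(X)\le-\operatorname{ess\,inf}X,\tag{6}$$

where the second inequality follows by taking $Y$ constant in (2).

## 3 Decompositions and Consistent Densities

Upper bounds for $f$ come from decompositions with small total downside. The next lemma is proved in Section B.

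**Lemma 3.1.** *Every $W\in M$ can be written as $\sum_iW_i$ with $W_i\in M_i$ and*
$$\sum_i\operatorname{ess\,inf}W_i\ge-(2^{m-1}-1)\|W\|.$$
*For $m=2$, the right-hand side can be replaced by $\operatorname{ess\,inf}W$.*

Lower bounds come from stress scenarios, one for each unit, which agree wherever they can be compared.

**Definition 3.2.** *Probability densities $Z_i\in M_i$, $i\in[m]$, are* consistent *if $\mathbb E[Z_iW]=\mathbb E[Z_jW]$ for all $i,j$ and all $W\in M_i\cap M_j$. Equivalently, $E_jZ_i=E_iZ_j$ for all $i,j$.*

**Lemma 3.3.** *For consistent densities there is a linear functional $\Lambda$ on $M$ such that*
$$\Lambda(W)=\mathbb E[Z_iW]\qquad\text{for all }W\in M_i,\ i\in[m].$$
*In an $\mathrm{ES}_\alpha$-group we have $f\ge-\Lambda$ on $M$, provided that $Z_i\le1/\alpha$ for all $i$.*

*Proof.* Put $\Lambda(W)=\sum_j\mathbb E[Z_jD_jW]$. If $W\in M_i$, then $D_jW\in M_i\cap M_j$. So each $Z_j$ may be replaced by $Z_i$, and (4) gives the first claim. If $X=\sum_iX_i$ with $X_i\in M_i$, then (5) yields $\sum_i\mathrm{ES}_\alpha(X_i)\ge-\sum_i\mathbb E[Z_iX_i]=-\Lambda(X)$. ∎

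Although $\Lambda$ is positive on each $M_i$, it need not be positive on $M$. Such functionals are the ones that the monotone hull removes from the dual representation, see [7, Theorem 4.2]. Our task is to make their norm large.

**Remark 3.4.** Without independence, there is no bound even for two units. Let $\omega$ be uniform on $\{1,\dots,2N\}$, and let $M_1$ and $M_2$ be the functions of $\lceil\omega/2\rceil$ and of $\lfloor\omega/2\rfloor$, respectively. Only constants lie in both spaces. Hence the decomposition
$$X=(-1)^\omega=-2\lceil\omega/2\rceil+(2\lfloor\omega/2\rfloor+1)$$
is unique up to cash. For $\rho_i=-\operatorname{ess\,inf}$ we obtain $f(X)=2N-1$.

### 3.1 Illustration

Let $\xi_1,\xi_2,\xi_3$ be uniform on $\mathbb Z/N$, and give each of three units a different pair of factors. As in the classical carry cocycle, let $R_1,R_2,R_3\in\{0,\dots,N-1\}$ represent $\xi_1-\xi_2$, $\xi_2-\xi_3$ and $\xi_3-\xi_1-1$. Their sum is congruent to $-1$, so it equals $N-1$ or $2N-1$. Thus
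$$X=\frac{2(R_1+R_2+R_3)+2}{N}-3$$
takes only the values $\pm1$. The densities $Z_i=N1_{\{R_i=0\}}$ are consistent, because $R_i$ is independent of each single factor. Since $\Lambda(R_i)=0$, Lemma 3.3 gives

$$f(X)\ge3-2/N\qquad\text{for }\alpha=1/N.\tag{7}$$

## 4 Lipschitz Constants and Released Capital

**Definition 4.1.** *We write $\kappa_m$ for the least constant such that*
$$|f(X)-f(Y)|\le\kappa_m\|X-Y\|\qquad\text{for all }X,Y\in M$$
*in every group of $m$ units. The least such constant for $\mathrm{ES}_\alpha$-groups is $\kappa_m(\alpha)$.*

For the hull, the corresponding constant is 1. Our main theorem is proved in Section C.

**Theorem 4.2.** *For every $m\ge2$,*
$$\frac{2^{m-1}-1}{m-1}\le\kappa_m\le2^{m-1}-1.$$
*More precisely, for each $\varepsilon>0$ there are a level $\alpha>0$, an $\mathrm{ES}_\alpha$-group of $m$ units on a finite probability space, and $X\in M$ with*
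$$\|X\|\le1,\qquad f(X)\ge\frac{2^{m-1}-1}{m-1}-\varepsilon.\tag{8}$$
*This group has $m$ factors, and unit $i$ may use all of them except $\xi_i$.*

*Moreover, $\kappa_2=1$ and $\kappa_3=3$. For $m=2$ we have $f=f_{\mathcal P}$ on $M$.*

For $m\ge4$ we do not determine $\kappa_m$ exactly. The level $\alpha$ in (8) depends on $m$ and $\varepsilon$. The next theorem, proved in Section D, shows that it has to be small.

**Theorem 4.3.** *For all $m\ge2$ and $\alpha\in(0,1]$, we have $\kappa_m(\alpha)\le\sqrt{m/\alpha}$. If $\alpha\le1/4$ and $m\ge1/\alpha$, then some $\mathrm{ES}_\alpha$-group of $m$ units has a position $X\in M$ with $\|X\|\le1$ and $f(X)\ge\frac18\sqrt{m/\alpha}$. In that range, therefore,*
$$\tfrac18\sqrt{m/\alpha}\le\kappa_m(\alpha)\le\sqrt{m/\alpha}.$$

Let $\gamma_m$ be the supremum of the released capital $f(X)-f_{\mathcal P}(X)$ over all groups of $m$ units and all $X\in M$ with $\|X\|\le1$. Define $\gamma_m(\alpha)$ likewise for $\mathrm{ES}_\alpha$-groups.

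**Corollary 4.4.** *For $m\ge2$,*
$$\frac{2^{m-1}-1}{m-1}-1\le\gamma_m\le2^{m-1}.$$
*For $\alpha\le1/4$ and $m\ge1/\alpha$,*
$$\tfrac18\sqrt{m/\alpha}-1\le\gamma_m(\alpha)\le\sqrt{m/\alpha}+1.$$

*Proof.* We have $f(0)=0$, and $|f_{\mathcal P}(X)|\le1$ by (6). Now apply the two theorems. ∎

We turn to the problem of Farkas and Révész. Suppose $g:\mathbb R\to\mathbb R$ is a sum of $m$ continuous functions with periods $a_1,\dots,a_m$. Let $C_m$ be the least constant such that, for all periods and all such $g$, the summands $g_i$ can be chosen with $\max_i\|g_i\|\le C_m\|g\|$. The following is proved in Section E.

**Corollary 4.5.** *For $m\ge2$,*
$$\frac{2^{m-1}-1}{m(m-1)}\le C_m\le\frac{2^m-1}{m}.$$
*In particular, $C_m>1$ for $m\ge6$, $C_m<2^{m-2}$ for $m\ge4$, and $C_m^{1/m}\to2$.*

## 5 Examples

The probability spaces behind (8) are very large. The examples of this section are much smaller. The first two also supply the lower bound in Theorem 4.3.

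### 5.1 Roots of a Random Quadratic

**Proposition 5.1.** *Let $q$ be a prime power and $\alpha\le1/q$. Some $\mathrm{ES}_\alpha$-group of $q$ units has a position $Y\in M$ with values in $\{-1,0,1\}$ and $f(Y)=q-1$.*

*Proof.* Index units and factors by the field $\mathbb F_q$. Each $\xi_t$ is uniform on $\mathbb F_q$, and unit $s$ may use all factors except $\xi_s$. Put
$$B_s=\Big\{s^2+\sum_t(s-t)\xi_t=0\Big\},\qquad Y=\sum_s\Big(\frac1q-1_{B_s}\Big).$$
Then $1_{B_s}\in M_s$. A monic quadratic has at most two roots, so $Y\in\{-1,0,1\}$.

For $t\ne s$, the coefficient of $\xi_t$ is nonzero, whence $E_t1_{B_s}=1/q$. The densities $Z_s=q1_{B_s}$ are therefore consistent, and $f(Y)\ge-\Lambda(Y)=q-1$. The displayed decomposition gives the reverse inequality. ∎

Together with the upper bound in Theorem 4.3, this shows that $q-1\le\kappa_q(1/q)\le q$.

### 5.2 Many Units at a Fixed Level

We multiply the preceding example by copies of the Clauser–Horne–Shimony–Holt expression [5].

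**Proposition 5.2.** *Let $q$ be a prime power, $k\ge0$ an integer and $\alpha\le1/(2q)$. Some $\mathrm{ES}_\alpha$-group of $4^kq$ units has a position $X\in M$ with $\|X\|\le1$ and $f(X)\ge2^k(q-1)$.*

*Proof.* By Proposition 5.1 we may assume $k\ge1$. Add to its factors independent fair signs $\eta_{r,a}$, for $r\in[2k]$ and $a\in\{0,1\}$. For $u\in\{0,1\}^{2k}$, set
$$\epsilon_u=(-1)^{u_1u_2+\dots+u_{2k-1}u_{2k}}\prod_r\eta_{r,u_r}.$$
The sum $\sum_u\epsilon_u$ is a product of $k$ expressions $a_0(b_0+b_1)+a_1(b_0-b_1)$ in signs. Each equals $\pm2$, so $|\sum_u\epsilon_u|=2^k$.

Unit $(s,u)$ may use the factors $\xi_t$ with $t\ne s$ and the signs $\eta_{r,u_r}$. Put
$$X=2^{-k}Y\sum_u\epsilon_u=2^{-k}\sum_{s,u}\Big(\frac1q-1_{B_s}\Big)\epsilon_u,\qquad Z_{s,u}=q1_{B_s}(1+\epsilon_u)\le2q.$$
Conditioning $Z_{s,u}$ on the factors of unit $(s',u')$ replaces $q1_{B_s}$ by 1 if $s'\ne s$, and replaces $1+\epsilon_u$ by 1 if $u'\ne u$. The result is symmetric in the two units, so the densities are consistent. Finally, $\|X\|\le1$ and $\Lambda(X)=2^{-k}4^kq(1/q-1)=-2^k(q-1)$. ∎

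### 5.3 Parity Checks

Tseitin's contradictory parity conditions [15] give exponential growth at an explicit level, with a smaller base than in Theorem 4.2.

**Proposition 5.3.** *For $m\ge3$ and $\alpha=2^{-\binom{m-1}2}$, we have $\kappa_m(\alpha)\ge2^{m/2}-1$.*

*Proof.* Let $\xi_j=(\xi_{jk})_{k\ne j}$ be uniform among the bit strings with odd sum if $j=1$, and with even sum otherwise. Unit $i$ may use all factors except $\xi_i$. Define a random graph $G$ on $[m]$ by joining $j$ and $k$ when $\xi_{jk}=\xi_{kj}$. The sum of all bits is odd, so $G$ is never complete.

Any $m-2$ bits of one factor are independent and fair. Hence the event that $[m]\setminus\{i\}$ is a clique has probability $\alpha$. Let $Z_i$ be its normalized indicator. For $k\ne i$, the function $E_kZ_i$ is the normalized indicator that $[m]\setminus\{i,k\}$ is a clique. So the $Z_i$ are consistent.

Put $\lambda=1+\sqrt2$ and $b=\lambda+1=\sqrt2\lambda$. For a graph $H$, let $p(H)=\sum_\sigma(-b)^{|\sigma|}$, summed over all cliques including $\emptyset$. We show by induction that $|p(H)|\le\lambda^n$ if $H$ has $n$ vertices. For a vertex $v$, we have $p(H)=p(H-v)-b\,p(H_v)$, where $H_v$ is induced by the neighbours of $v$. If $H_v=H-v$, this equals $-\lambda p(H-v)$. Otherwise its modulus is at most $\lambda^{n-1}+b\lambda^{n-2}=\lambda^n$.

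For $i\notin\sigma$, the indicator that $\sigma$ is a clique of $G$ lies in $M_i$ and equals 1 on $\{Z_i>0\}$. Thus $p(G)\in M$, and
$$\Lambda(p(G))=\sum_{\sigma\ne[m]}(-b)^{|\sigma|}=(-\lambda)^m-(-b)^m.$$
Now apply Lemma 3.3 to $X=(-\lambda)^{-m}p(G)$. ∎

## 6 Economic Interpretation

On a finite probability space, $M_i$ is spanned by finitely many contingent notes. In our model these notes differ between units, because a unit can only contract on the risk factors that are verifiable in its jurisdiction.

The case for the hull in [7, Section 6] is that a holding company may receive any nonnegative payment without bearing risk. In our model, this option is worthless for two units and positions in $M$. For many units, it can account for almost the entire charge.

For instance, take 101 units and expected shortfall at level $1/101$. The position $Y+1$ from Proposition 5.1 pays 0, 1 or 2, so it never loses money. Formula (1) charges it 99, while the hull charges at most 0. By Theorem 4.2, the charge for a position with values in $[0,2]$ can be exponential in the number of units, if the level is small enough.

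The hull does not undercut the consolidated requirement, since monotonicity and subadditivity give $f_{\mathcal P}\ge\mathrm{ES}_\alpha$ in every $\mathrm{ES}_\alpha$-group. The capital it releases covers exposures which offset each other across the group, but which admissible transfers cannot net. The payment to the holding company, however, may depend on all risk factors at once. A regulator who accepts (2) thus relies on a contract that no business unit may be able to sign. Corollary 4.4 measures how much capital can depend on that contract.

## A Some Facts from Graph Theory

A graph is *chordal* if it has no induced cycle of length at least four. The vertices of a finite chordal graph can be ordered so that the earlier neighbours of each vertex form a clique [9].

**Lemma A.1.** *If $\mathcal N$ is the family of cliques, including $\emptyset$, of a chordal graph on $m$ vertices, then*
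$$\Big|1+\sum_{\sigma\in\mathcal N}(-2)^{|\sigma|}\Big|\le2(m-1).$$

*Proof.* Order the vertices as above, and let the $t$-th vertex have $d_t$ earlier neighbours. The cliques whose last vertex is the $t$-th contribute $-2(1-2)^{d_t}$. Since $d_1=0$, the expression inside the modulus equals $-2\sum_{t\ge2}(-1)^{d_t}$. ∎

We say that an edge lies *inside* a vertex set if both of its ends belong to that set.

**Lemma A.2.** *Let $U,V$ be disjoint vertex sets, and consider a walk from $u\in U$ to $v\in V$. Some edge that the walk uses an odd number of times lies neither inside $U$ nor inside $V$.*

*Proof.* In the subgraph of edges used an odd number of times, exactly $u$ and $v$ have odd degree. They therefore lie in the same component of this subgraph. On a path joining them, take the first edge that leaves $U$. ∎

## B Proof of Lemma 3.1

Let $m=2$. Write $W=g_1(a,c)+g_2(b,c)$ with bounded measurable $g_1,g_2$, where $a,b,c$ collect the factors in $S_1\setminus S_2$, $S_2\setminus S_1$ and $S_1\cap S_2$. Let $h(c)$ be the essential infimum of $g_1(\cdot,c)$ under the law of $a$. By independence and Fubini's theorem, $h$ is measurable and, almost surely,
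$$g_1(a,c)-h(c)\ge0,\qquad h(c)+g_2(b,c)\ge\operatorname{ess\,inf}W.$$
These two functions form the required decomposition.

For $m\ge3$, put $W_m=E_mW$, so that $\|W_m\|\le\|W\|$. The operator $I-E_m$ annihilates $M_m$ and preserves the other $M_i$. Hence $W-W_m$ lies in $M_1+\dots+M_{m-1}$, and its norm is at most $2\|W\|$. Induction gives the constant $1+2(2^{m-2}-1)=2^{m-1}-1$. ∎

## C Proof of Theorem 4.2

**The upper bound and small $m$.** Let $X,Y\in M$, and decompose $W=X-Y$ by Lemma 3.1. For any decomposition $Y=\sum_iY_i$ with $Y_i\in M_i$,
$$f(X)\le\sum_i\rho_i(Y_i+W_i)\le\sum_i\rho_i(Y_i)-\sum_i\operatorname{ess\,inf}W_i.$$
Taking the infimum and exchanging $X$ and $Y$ proves $\kappa_m\le2^{m-1}-1$. For $m=2$, the same inequality gives $f(X)\le f(Y)$ when $X\ge Y$, so $f=f_{\mathcal P}$ on $M$. Cash-invariance gives $\kappa_2\ge1$, and (7) gives $\kappa_3\ge3$.

**Plan of the lower bound.** We construct one event for each proper subset $\sigma$ of $[m]$, depending only on the factors in $\sigma$. Under $\Lambda$, all these events are certain. The sum of their indicators with weights $(-2)^{|\sigma|}$ then has a $\Lambda$-value of modulus about $2^m$. In an actual scenario, Lemma A.1 keeps this sum small whenever the events that occur form the cliques of a chordal graph. We average over many such systems, almost all of which have this property in any given scenario.

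**Covers and nerves.** A *cover* is a nonempty finite graph whose vertices are coloured by $[m]$, such that each vertex has exactly one neighbour of every other colour and none of its own. The complete graph $K_m$ is a cover.

A *$j$-cell* of a cover $\Gamma$ is the vertex set of a connected component of the graph obtained by deleting all vertices of colour $j$. Let $A_j$ be the set of $j$-cells, and put $\Omega_\Gamma=A_1\times\dots\times A_m$. The *nerve* of $x\in\Omega_\Gamma$ is
$$\mathcal N(x)=\Big\{\sigma\subset[m]\ \Big|\ \bigcap_{j\in\sigma}x_j\ne\emptyset\Big\}.$$
It is closed under taking subsets, and contains $\emptyset$ and all singletons. It never contains $[m]$, because a vertex of colour $i$ lies in no $i$-cell.

Given $\Gamma$, we define a new cover $\Gamma'$. Its vertices are the pairs $(v,z)$, where $v$ is a vertex of $\Gamma$ and $z$ is a set of edges of $\Gamma$. The colour of $(v,z)$ is that of $v$. For every edge $e=uv$ and every $z$, we join $(u,z)$ to $(v,z\triangle\{e\})$.

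The projection $\pi(v,z)=v$ maps each $j$-cell into a $j$-cell. It thus induces a coordinatewise map $\pi:\Omega_{\Gamma'}\to\Omega_\Gamma$, and

$$\mathcal N(x)\subset\mathcal N(\pi x).\tag{9}$$

**Lemma C.1.** *If equality holds in (9), then $\mathcal N(x)$ is the family of cliques of a chordal graph on $[m]$.*

*Proof.* Write $y=\pi x$ and $\mathcal N=\mathcal N(x)=\mathcal N(y)$. For vertices $a=(u,z)$ and $b=(v,z')$ of $\Gamma'$, put $\Delta(a,b)=z\triangle z'$. We use two observations.

(i) Suppose $a,b\in x_j$. A walk from $a$ to $b$ in $x_j$ projects to a walk from $\pi a$ to $\pi b$ in $y_j$, and $\Delta(a,b)$ is the set of edges that the latter uses an odd number of times. In particular, all edges of $\Delta(a,b)$ lie inside $y_j$.

(ii) For any vertices $a_0,a_1,\dots,a_k=a_0$, the symmetric difference of the sets $\Delta(a_{t-1},a_t)$ is empty. So an edge in one of these sets also belongs to another.

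Let $G$ be the graph on $[m]$ whose edges are the two-element members of $\mathcal N$. Every member of $\mathcal N$ is a clique of $G$.

Suppose that some clique is not in $\mathcal N$, and let $J$ be a minimal one. Then $|J|\ge3$, and after relabelling $1,2,3\in J$. For $t=1,2,3$, choose and define
$$a_t\in\bigcap_{j\in J\setminus\{t\}}x_j,\qquad U_t=\bigcap_{j\in J\setminus\{t\}}y_j.$$
Then $\pi a_t\in U_t$. Also $U_1\cap U_2=\emptyset$, since $J\notin\mathcal N(y)$.

Let $e\in\Delta(a_1,a_2)$. By (i), $e$ lies inside $y_j$ for all $j\in J\setminus\{1,2\}$. By (ii), it belongs to $\Delta(a_1,a_3)$ or to $\Delta(a_2,a_3)$. In the first case it lies inside $y_2$, hence inside $U_1$. In the second case it lies inside $y_1$, hence inside $U_2$. Since $a_1,a_2\in x_3$, this contradicts (i) and Lemma A.2. Thus $\mathcal N$ is the family of cliques of $G$.

Now suppose that $G$ has an induced cycle, relabelled $1,\dots,k$, with $k\ge4$. Choose $a_t\in x_t\cap x_{t+1}$, with indices modulo $k$. By (i), the edges of $\Delta(a_{t-1},a_t)$ lie inside $y_t$. By (ii), every edge of $\Delta(a_k,a_1)$ lies inside $y_1$ and inside some $y_t$ with $2\le t\le k$. As the cycle is induced, $t$ is 2 or $k$. But $y_k$ and $y_2$ are disjoint, $\pi a_k\in y_k$ and $\pi a_1\in y_2$. This again contradicts (i) and Lemma A.2. ∎

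**The position.** Fix $L\ge1$. Put $\Gamma_0=K_m$ and $\Gamma_l=\Gamma_{l-1}'$ for $1\le l\le L$. Give $\Omega=\Omega_{\Gamma_L}$ the uniform measure. Its $m$ coordinates are independent, and we take them as the risk factors. Unit $i$ may use all coordinates except the $i$-th.

For $x\in\Omega$, let $x^l$ be its projection to $\Omega_{\Gamma_l}$. Define
$$F(x)=\frac1L\sum_{l=1}^L\Big(1+\sum_{\sigma\in\mathcal N(x^l)}(-2)^{|\sigma|}\Big).\tag{10}$$
The indicator $I_{\sigma,l}$ of the event $\{\sigma\in\mathcal N(x^l)\}$ depends only on the coordinates in $\sigma$. It vanishes for $\sigma=[m]$. Hence $F\in M$.

For fixed $x$, (9) gives a chain
$$\mathcal N(x^0)\supset\mathcal N(x^1)\supset\dots\supset\mathcal N(x^L),$$
in which at most $2^m$ inclusions are strict. Whenever $\mathcal N(x^{l-1})=\mathcal N(x^l)$, Lemmas C.1 and A.1 bound the modulus of the $l$-th bracket in (10) by $2(m-1)$. Every bracket has modulus at most $3^m$. Therefore

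$$\|F\|\le2(m-1)+6^m/L.\tag{11}$$

**The densities.** For a vertex $v$ of $\Gamma_L$ whose colour is not $j$, let $[v]_j$ be its $j$-cell. Choose $v$ uniformly among the vertices of colour $i$. Let $Z_i\in M_i$ be the density of the law of $([v]_j)_{j\ne i}$ with respect to the uniform law. Then $Z_i\le|\Omega|$.

The edges between two colours $i$ and $k$ form a perfect matching of these colour classes. Matched vertices have the same $j$-cell for all $j\notin\{i,k\}$. So the laws defined by $Z_i$ and $Z_k$ agree on the common coordinates, and the densities are consistent.

Let $\sigma\ne[m]$, and pick $i\notin\sigma$. Where $Z_i>0$, the cells $x_j$ with $j\ne i$ have a common vertex. There $I_{\sigma,l}=1$ for all $l$, by (9). It follows that $\Lambda(I_{\sigma,l})=1$, and hence
$$\Lambda(F)=1+\sum_{\sigma\ne[m]}(-2)^{|\sigma|}=1+(-1)^m-(-2)^m.$$
In particular, $|\Lambda(F)|\ge2^m-2$.

Take $\alpha=1/|\Omega|$, and let $X=\pm F/\|F\|$ with the sign chosen so that $\Lambda(X)<0$. By Lemma 3.3 and (11),
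$$f(X)\ge\frac{2^m-2}{2(m-1)+6^m/L}.$$
For large $L$, this is (8). ∎

## D Proof of Theorem 4.3

Each density in (5) satisfies $\mathbb E[Z^2]\le1/\alpha$, so $\mathrm{ES}_\alpha(W)\le\alpha^{-1/2}\|W\|_2$. Let $X,Y\in M$ and $W=X-Y$. Subadditivity, (4) and the orthogonality of the $D_i$ give
$$f(X)-f(Y)\le\sum_i\mathrm{ES}_\alpha(D_iW)\le\alpha^{-1/2}\sum_i\|D_iW\|_2\le\sqrt{m/\alpha}\,\|W\|_2.$$
This proves the upper bound.

Now let $\alpha\le1/4$ and $m\ge1/\alpha$. Let $q$ be the largest power of 2 with $q\le1/(2\alpha)$. Then $2\le q\le m$ and $q>1/(4\alpha)$. Let $k\ge0$ be maximal with $4^kq\le m$, so that $2^k>\frac12\sqrt{m/q}$.

Take the group of Proposition 5.2, and add units with $S_i=\emptyset$ until there are $m$. These units hold only cash, so $f$ is unchanged. We obtain
$$f(X)\ge2^k(q-1)\ge\tfrac14\sqrt{mq}\ge\tfrac18\sqrt{m/\alpha}.\qquad∎$$

## E Proof of Corollary 4.5

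Take $\Omega=A_1\times\dots\times A_m$ and $X$ from Section C. Choose distinct primes $p_j\ge|A_j|$ and surjections $\varphi_j:\mathbb Z/p_j\to A_j$, with right inverses $\psi_j$. Put $a_i=\prod_{j\ne i}p_j$. Define
$$g(n)=X(\varphi_1(n),\dots,\varphi_m(n)),\qquad n\in\mathbb Z,$$
and interpolate linearly. Then $\|g\|\le1$. A function of the residues modulo the $p_j$ with $j\ne i$ has period $a_i$, and so does its interpolation. Since $X\in M$, the function $g$ is a sum of continuous functions with periods $a_1,\dots,a_m$.

Let $g=\sum_ig_i$ be any such decomposition. For $x\in\Omega$, the Chinese remainder theorem provides an integer $n(x)$ congruent to $\psi_j(x_j)$ modulo $p_j$ for every $j$. Its residue modulo $a_i$ does not depend on $x_i$. Hence $X_i(x)=g_i(n(x))$ lies in $M_i$, and $\sum_iX_i=X$. Consequently,
$$m\max_i\|g_i\|\ge\sum_i\mathrm{ES}_\alpha(X_i)\ge f(X).$$
The lower bound follows from (8) as $\varepsilon\to0$.

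For the upper bound, consider arbitrary periods $a_i$. On the uniformly almost periodic functions, the Cesàro means of translation by $a_i$ converge to commuting contractive projections onto the continuous $a_i$-periodic functions [6, Example 3.4 and Remark 3.5]. Using these projections in place of the $E_i$ in (3) gives a decomposition of $g$ whose $i$-th term has norm at most $2^{i-1}\|g\|$. Average these decompositions over the $m$ cyclic orderings of the periods. Each resulting summand has norm at most $(2^m-1)\|g\|/m$. ∎
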